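# On the Memory Span of Trained Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the gradients of a recurrent neural network (RNN) do not vanish, and it can memorize any training set, can it learn to repeat the first bit it read? How many examples does that take?

We answer this for the over-parameterized ReLU network of Allen-Zhu, Li and Song, trained by gradient descent (GD) or stochastic gradient descent (SGD). On sequences of $L$ random bits, the network fits its training set in polynomial time. Yet the number of examples necessary and sufficient to learn to output the first bit is
$$\exp\big(0.800\ldots L^{2/3}+0.332\ldots L^{1/3}+O(\log L)\big),$$
with both constants in closed form. More generally, we determine the sample complexity up to polynomial factors for every lag and every input scale. Training on $n$ examples gives a context window of order $L^{1/3}\log(nL)$. The sample complexity becomes polynomial exactly when the tokens are scaled down to length $O((\log L/L)^{3/2})$. So the input normalization assumed in earlier generalization theorems is necessary.

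# 1 Introduction

The usual explanation for the difficulty of learning long dependencies is that gradients vanish or explode. Allen-Zhu, Li and Song [1] proved that a wide Elman network with ReLU activation and weights drawn from $\mathcal N(0,2/m)$ avoids both problems. They also proved that a difference in the first token remains visible in the hidden state $L$ steps later. From this they deduced that GD and SGD fit arbitrary labels in time polynomial in $L$.

**Generalization.** Later works proved polynomial bounds on test error for the same architecture, after shrinking its inputs. Allen-Zhu and Li [2] feed the network a start token of length one, followed by tokens of length below $L^{-4}$. Wang et al. [3] allow tokens of unit length but draw the input weights with variance $2/(L^3m)$, which is the same as using tokens of length $L^{-3/2}$. Neither work says what happens at the original scale.

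## 1.1 Our Question

One motivation given in [1] is to understand how an RNN learns a map from one token to a later one. We ask for the price of the simplest such map.

- *How many examples does the network of [1] need to learn to copy token $s$ to output $L$?*
- *Is shrinking the inputs a convenience of the proofs, or is it needed for learning?*

**Motivations.** Copying is statistically trivial, since $O(\log L)$ random examples identify the position to be copied. Optimization is no obstacle either. Any further cost therefore measures the bias of the trained network itself.

**Our Result.** Let the tokens be uniform random bits, encoded as orthogonal vectors of length $\varepsilon\le1$. Put $a=(2/(3\pi))^{2/3}$, $Q_\ell=\varepsilon^{-2}+\ell$, and
$$\Phi(s)=\frac{9a}{4}\big(Q_L^{2/3}-Q_s^{2/3}\big)+\frac{21a^2}{8}\big(Q_L^{1/3}-Q_s^{1/3}\big).\tag{1.1}$$

**Theorem (informal).** *Suppose the width is at least a fixed polynomial in $n$, $L$ and $1/\varepsilon$. Then GD and SGD fit any $n$ examples at a linear rate. On the task of copying token $s$:*

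- *if $n\le e^{\Phi(s)}/\mathsf{poly}(L/\varepsilon)$, no iterate predicts noticeably better than the constant zero;*
- *if $n\ge e^{\Phi(s)}\cdot\mathsf{poly}(L/\varepsilon)$, and the labels are scaled to dominate the random initial output, the relative test error is $o(1)$.*

**Our Contribution.**

- To our knowledge, this is the first super-polynomial sample lower bound for a constant-degree target in this network. It comes with a matching upper bound.
- Every network in the neighborhood of initialization explored in [1] has a short context window, whatever the data, loss or algorithm that produced it.
- The input scale $L^{-3/2}$ of [3] is optimal up to a factor $\log^{3/2}L$, and we give the cost of every larger scale.

## 1.2 Other Related Works

The closest mathematical work is [3]. It proves that the correlation between signals back-propagated on two different inputs decays only polynomially when $\varepsilon=L^{-3/2}$. We compute the mean of this correlation at all scales and show that it determines the sample complexity.

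The closest idea is the mean-field prediction of Chen, Pennington and Schoenholz [4] that input noise removes the critical point of an RNN and limits its time scale; see also [5]. Decorrelation of gradients in feedforward networks was studied as "shattering" in [6].

For linear RNNs, Emami et al. [7] prove a bias toward short memory that is caused by contraction. Our network is not contractive. Other obstacles to long memory appear in [8, 9]. Livi [10] relates a learnability window to the decay of gradient magnitudes, whereas here the magnitudes do not decay.

The limiting kernel of an RNN is known [11, 12] and is built from the arc-cosine kernel [13]. Experiments in [11] find it about equally sensitive to all positions. That sensitivity includes changes of token *length*, which the kernel retains through $\sum_\ell\|x_\ell\|_2^2$. Our data tokens all have the same length.

We borrow several techniques:

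- the expansion of the ReLU correlation map near one [14];
- Fourier analysis of neural kernels on the cube [15];
- Hadamard powers for bounding a least eigenvalue [16];
- perturbed test functions [17];
- comparing the norm needed to overfit with the norm needed to generalize, which gives polynomial lower bounds for RNNs in [18].

# 2 Notations and Preliminaries

We write $\|\cdot\|_2$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. All implicit constants are absolute, $C$ denotes a sufficiently large absolute constant, and $L\ge C$.

Let $\Omega=\{\pm1\}^L$ carry the uniform measure. For functions on $\Omega$, set $\langle u,g\rangle=\mathbb E[ug]$ and $\|g\|^2=\mathbb E[g^2]$. Write $\sigma_S=\prod_{\ell\in S}\sigma_\ell$ and $\hat g(S)=\langle g,\sigma_S\rangle$. Define
$$P_sg=g-\mathbb E[g\mid\sigma_{s+1},\dots,\sigma_L]=\sum_{S\cap[s]\ne\emptyset}\hat g(S)\sigma_S .$$
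Thus $\|P_sg\|$ is the distance from $g$ to the functions that ignore the first $s$ tokens.

## 2.1 Elman Recurrent Neural Network

Fix a unit vector $x_0$, orthonormal vectors $e_+,e_-$, and $\varepsilon\in(0,1]$. Encode $\sigma\in\Omega$ by $x_\ell=\varepsilon e_{\sigma_\ell}$. With $\phi(t)=\max(t,0)$, the network is
$$h_{-1}=0,\qquad h_\ell=\phi(Wh_{\ell-1}+Ax_\ell)\in\mathbb R^m,\qquad y_W(\sigma)=Bh_L\in\mathbb R .$$
As in [1], the entries of $W_0$ and $A$ are independent $\mathcal N(0,2/m)$, those of $B$ are independent $\mathcal N(0,1)$, and only $W$ is trained. Let $D_\ell$ be the diagonal indicator matrix of $Wh_{\ell-1}+Ax_\ell\ge0$. The gradient $\nabla y_W$ is computed by back-propagation with these matrices. We set
$$Q=Q_L,\qquad \mathcal B_R=\{W:\|W-W_0\|_F\le R/\sqrt m\}.$$

## 2.2 Objective and Gradient

Fix a target $f:\Omega\to[-1,1]$, a label scale $Y\in[1,L^2]$, and a nonempty set $X\subseteq\Omega$ of at most $n$ sequences. The objective is
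$$\mathsf{Obj}(W)=\tfrac12\sum_{\sigma\in X}\big(y_W(\sigma)-Yf(\sigma)\big)^2.$$
Let $r_t\in\mathbb R^X$ be the residual $y_{W_t}-Yf$. At each step, draw a uniform batch $X_t\subseteq X$ of a fixed size, put $\tilde r_t=\frac{|X|}{|X_t|}\mathbf 1_{X_t}r_t$, and update
$$W_{t+1}=W_t-\frac\eta m\sum_{\sigma\in X}\tilde r_t(\sigma)\nabla y_{W_t}(\sigma),\qquad\eta=n^{-3}Q^{-6}.$$
GD is the case $X_t=X$. The predictor is $F_t=y_{W_t}/Y$, so $1/Y$ plays the role of the output multiplier in [2].

## 2.3 The Kernel

Let $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, so that $\kappa'(\cos\theta)=1-\theta/\pi$. For $\sigma,\sigma'\in\Omega$, put $\chi_\ell=\sigma_\ell\sigma'_\ell$, and let $\xi_\ell=(1-\chi_\ell)/2$ indicate a mismatch. Define
$$c_0=1,\qquad K_\ell=Q_\ell\kappa(c_\ell),\qquad c_{\ell+1}=\frac{K_\ell+1-\xi_{\ell+1}}{Q_{\ell+1}},\tag{2.1}$$
$$\Pi_s=\prod_{\ell=s}^L\kappa'(c_\ell),\qquad H=\frac{\varepsilon^2}2\sum_{s=1}^LK_{s-1}\Pi_s.\tag{2.2}$$
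We call $\Pi_s$ the *backward correlation*. We have $c_\ell\in[0,1]$, $\kappa'(c_\ell)\in[\frac12,1]$ and $0\le H\le L^2/2$. Since $H$ depends only on $\chi$, we can write
$$H(\sigma,\sigma')=\sum_S\lambda_S\,\sigma_S\sigma'_S,\qquad \lambda_s^*:=\max_{S\cap[s]\ne\emptyset}\lambda_S .$$

# 3 Our Results

The first theorem does not refer to any algorithm.

**Theorem 1** (context window). *Let $R\ge1$, $\omega\in(0,1)$ and $m\ge(LR/\omega)^C$. With probability at least $1-e^{-L}$, for all $W\in\mathcal B_R$ and $s\in[L]$,*
$$\|P_s(y_W-y_{W_0})\|^2\le R^2\big(Q^Ce^{-\Phi(s)}+\omega\big).$$

For $\varepsilon=1$, whatever training adds to the output is therefore close to a function of the last $O(L^{1/3}\log(LR))$ tokens. The GD and SGD iterates of [1], with labels at all positions, stay in such a ball with polynomial $R$; see (H.1) and (I.1) there.

**Theorem 2** (memorization without learning). *Fix $X,f,Y$ and $s\in[L]$, and let $m\ge(nQ)^C$. With probability $1-O(1/L)$, for all $t\ge0$:*

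*(a) $\mathsf{Obj}(W_t)\le2nQ^6\exp(-t/(n^3Q^8))$.*

*(b) If $n\le Q^{-C}e^{\Phi(s)}$, then $\|F_t-f\|\ge\|P_sf\|-1/L$.*

**Theorem 3** (learning). *Let $k\ge1$, and let $f$ be a polynomial of degree at most $k$ in $\sigma_s,\dots,\sigma_L$. Let $X$ be the set of values of $n\ge Q^{Ck}e^{\Phi(s)}$ independent uniform draws. Let $Y=L^2$ and $m\ge(nQ)^C$. With probability $1-O(1/L)$,*
$$\|F_t-f\|\le2/\sqrt L\qquad\text{for all }t\ge(nQ)^C.$$

For $f=\sigma_s$ we have $\|P_sf\|=1$, so the sample complexity of copying is $e^{\Phi(s)+O(\log Q)}$. Three consequences follow from (1.1).

1. **The first token.** For $\varepsilon=1$, we have $\Phi(1)=\frac{9a}4L^{2/3}+\frac{21a^2}8L^{1/3}+O(1)$. This is the formula in the abstract.
2. **The memory span.** For $\varepsilon=1$ and $w=o(L)$, we have $\Phi(L-w)=(1+o(1))\frac{3a}2wL^{-1/3}$. So if $\log L\ll\log n\ll L^{2/3}$, the longest lag learned from $n$ examples is
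$$(1+o(1))\,(2\pi^2L/3)^{1/3}\log n .$$
3. **The input scale.** We have $\Phi(1)=\Theta(\min\{L^{2/3},\varepsilon^{2/3}L\})$. So for $\varepsilon\ge L^{-O(1)}$, the first token is learned from $\mathsf{poly}(L)$ examples if and only if $\varepsilon=O((\log L/L)^{3/2})$.

**Main Technical Theorems.** On the diagonal $\sigma=\sigma'$ we have $\Pi_s=1$, which expresses that gradients do not vanish. Typical pairs behave very differently.

**Theorem 4.** *For independent uniform $\sigma,\sigma'$ and every $s\in[L]$, we have $\mathbb E\,\Pi_s=e^{-\Phi(s)+O(\log Q)}$.*

**Theorem 5.**

*(a) As a $2^L\times2^L$ matrix, $H\succeq Q^{-2}I$.*

*(b) $\lambda_s^*\le2Q^3\,\mathbb E\,\Pi_s$.*

*(c) If $S\subseteq\{s,\dots,L\}$, then $\lambda_S\ge\frac1{2\pi}(6\pi Q)^{-|S|}\,\mathbb E\,\Pi_s$.*

**An Open Question.** Like [1–3], our theorems concern widths that are large compared with the sample size, where $W$ stays near its initialization. Can a narrower network, whose features move, learn to copy from polynomially many examples at $\varepsilon=1$?

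## 3.1 Conclusion

The separation of hidden states discovered in [1] makes every individual example cheap to memorize. It does not make a rule about a distant token cheap to represent, because the gradients that carry this rule point in different directions on different examples. Training prefers memorization until there are about $e^{\Phi(s)}$ examples.

# PROOF SKETCH

# 4 From Angles to Sample Complexity

**The angle.** Take $\varepsilon=1$, and let $\theta_\ell=\arccos c_\ell$ be the angle between the states of two independent sequences. In each step, ReLU lowers $1-\cos\theta_\ell$ by about $\theta_\ell^3/(3\pi)$, while the new tokens raise it by about $1/(2\ell)$. The two effects balance at $\theta_\ell\approx(3\pi/(2\ell))^{1/3}$. Since $\Pi_s=\prod_{\ell\ge s}(1-\theta_\ell/\pi)$, summing over $\ell$ gives the leading term of $\Phi$.

The fluctuations of $\theta_\ell$ affect the second term. We control them with two explicit potential functions that are accurate to $O(1/\ell)$ per step.

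**The spectrum.** Changing token $s$ perturbs both the forward and the backward factors of $H$. In each resulting term, the forward decay up to some time and the backward decay after that time multiply to $\Pi_s$. This gives Theorem 5(b). Part (c) follows because all the kernels involved have nonnegative Fourier coefficients.

**The threshold.** By Theorem 5(a), memorizing $n$ labels costs squared kernel norm at most $n\cdot\mathsf{poly}(Q)$. Correlating with $\sigma_s$ costs $e^{\Phi(s)+O(\log Q)}$. The threshold is where these costs meet.

# 5 Appendix Roadmap

- Appendix A states the results we cite.
- Appendix B gives basic properties of the kernel.
- Appendices C and D prove Theorems 4 and 5.
- Appendix E passes to finite width and proves Theorem 1.
- Appendix F proves Theorems 2 and 3.

# APPENDIX

# A Preliminaries

**Fact A.1** ([1], Lemmas B.3 and B.11, and inequality (F.1)). *Fix one input sequence with $\|x_0\|_2=1$ and $\|x_\ell\|_2\le1$. Let $R\ge1$ and $m\ge(LR)^C$. With probability $1-e^{-\Omega(L^2)}$:*

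*(i) At $W_0$, we have $\|h_\ell\|_2=O(L)$ and $\|D_\ell W_0\cdots D_jW_0\|_2=O(L^3)$ for all $j\le\ell$.*

*(ii) Whenever $\|W-W_0\|_2\le R/\sqrt m$,*
$$\|\nabla y_W-\nabla y_{W_0}\|_F=O\big((L\log m)^8R^{1/3}m^{1/3}\big).$$

This is the case of one sequence and one output in [1], with the fixed loss equal to one at the last position and zero elsewhere. The separation parameter of [1] is then free, and we take it below $1/R$. The convention in [1] on the last coordinate of the first token is immaterial, since $A$ is rotation invariant.

We also use four standard inequalities.

- **Vapnik–Chervonenkis** [19, Theorem 12.5]. For $m$ independent samples and a class of sets with shatter coefficient $\mathcal S(m)$, all empirical frequencies are within $t$ of their means, except with probability $8\mathcal S(m)e^{-mt^2/32}$.
- **Hanson–Wright** [20]. For a standard Gaussian vector $w$ and a matrix $M$ of rank at most $m$, we have $|w^\top Mw-\operatorname{tr}M|\le m^{3/4}\|M\|_2$, except with probability $2e^{-\Omega(\sqrt m)}$.
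- **Matrix Chernoff** [21]. The average of $n$ independent positive semidefinite $d\times d$ matrices, each with mean $I$ and norm at most $\beta$, is at least $I/2$, except with probability $de^{-n/(8\beta)}$.
- **Ville.** A nonnegative supermartingale ever exceeds $Q$ times its initial value with probability at most $1/Q$.

# B Basic Properties of the Kernel

Put $u_\ell=1-c_\ell$, $\theta_\ell=\arccos c_\ell$ and $Z_\ell=Q_\ell u_\ell$. Integrating $\kappa'$ turns (2.1) into
$$Z_0=0,\qquad Z_{\ell+1}=Z_\ell-Q_\ell\psi(u_\ell)+\xi_{\ell+1},\qquad\psi(u)=\frac1\pi\int_0^u\arccos(1-v)\,dv.\tag{B.1}$$
For $v\in[0,1]$,
$$\sqrt{2v}\le\arccos(1-v)\le\tfrac\pi2\sqrt v,\qquad\arccos(1-v)=\sqrt{2v}\,(1+O(v)).\tag{B.2}$$

The first lemma is a kernel version of the separability property of [1].

**Lemma B.1** (separation). *If $\xi_j=1$, then $u_\ell\ge Q_\ell^{-2}$ for all $\ell\ge j$.*

*Proof.* By (B.2), $\psi(u)\le u^{3/2}/2$. Hence $Z_j\ge1$ and $Z_{\ell+1}\ge Z_\ell(1-\sqrt{u_\ell}/2)$. Since $(1-x/2)^{-1/2}\le1+x/2$ on $[0,1]$,
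$$Z_{\ell+1}^{-1/2}\le Z_\ell^{-1/2}+\tfrac12Q_\ell^{-1/2}\le Z_\ell^{-1/2}+\sqrt{Q_\ell}-\sqrt{Q_{\ell-1}}.$$
Summing gives $Z_\ell^{-1/2}\le1+\sqrt{Q_{\ell-1}}-\sqrt{Q_{j-1}}\le\sqrt{Q_\ell}$. ∎

For a kernel depending only on $\chi$, the relation $G\succeq0$ holds exactly when all its Fourier coefficients are nonnegative. It is preserved by sums, products and limits. Below, a scalar stands for a constant kernel.

**Lemma B.2** (positivity). *For $\ell,s\in[L]$:*

*(a) $c_\ell\succeq0$ and $H\succeq\frac1{2\pi}\Pi_s\succeq0$.*

*(b) $\kappa'(c_\ell)\succeq\frac1{6\pi Q}\chi_\ell\,\kappa'(c_\ell)\succeq0$.*

*(c) $\varepsilon^2K_L\preceq12\pi^2H$.*

*Proof.* The series of $\arcsin$ gives, on $[-1,1]$,
$$\kappa'(c)=\frac12+\sum_{k\text{ odd}}b_kc^k,\qquad\kappa(c)=\frac1\pi+\frac c2+\sum_{k\text{ odd}}\frac{b_k}{k+1}c^{k+1},$$
where $b_1=1/\pi$, $b_{k+2}/b_k=k^2/((k+1)(k+2))\ge1/6$, and $b_k=\Theta(k^{-3/2})$. Induction on (2.1) gives
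$$K_{\ell-1}\succeq\frac{Q_{\ell-1}}\pi,\qquad c_\ell\succeq\frac1\pi+\frac{\chi_\ell}{2Q}.\tag{B.3}$$

For (a), keep only the $s$-th term of (2.2) and use $\varepsilon^2Q_{s-1}\ge1$.

For (b), note that (B.3) gives $c_\ell\succeq\chi_\ell/(2Q)$ and $c_\ell^2\succeq\chi_\ell/(\pi Q)$. Therefore
$$\kappa'(c_\ell)\succeq b_1c_\ell+\sum_{k\text{ odd}}b_{k+2}c_\ell^{k+2}\succeq\frac{\chi_\ell}{\pi Q}\Big(\frac12+\frac16\sum_{k\text{ odd}}b_kc_\ell^k\Big).$$

For (c), use $c_L^{k+1}\preceq\pi c_L^{k+2}$ and $b_k/(k+1)\le3b_{k+2}$ to get $\kappa(c_L)\preceq3\pi\kappa'(c_L)$. Combine this with $H\succeq\frac{\varepsilon^2Q_{L-1}}{2\pi}\kappa'(c_L)$ and $Q_L\le2Q_{L-1}$. ∎

# C Backward Correlation (Theorem 4)

Here the $\chi_\ell$ are independent uniform signs. Set
$$\gamma_\ell=aQ_\ell^{-1/3},\qquad z_\ell=2\gamma_\ell Z_\ell .$$
The choice of $a$ gives $\sqrt{2u_\ell}=\frac{3\pi}2\gamma_\ell\sqrt{z_\ell}$. Integrating (B.2) then gives
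$$z_\ell^{3/2}\le2Q_\ell\psi(u_\ell)\le z_\ell^{3/2}(1+O(u_\ell)).\tag{C.1}$$

**Step 1: the process is bounded.** If $z_\ell\ge2$, then $Q_\ell\psi(u_\ell)>1$, so $z_{\ell+1}\le z_\ell$ by (B.1). If $z_\ell\le2$, then $z_{\ell+1}\le2+2a<3$. Thus $z_\ell\in[0,3]$ always, and $u_\ell=O(\gamma_\ell^2)$.

Fix $\ell$, and abbreviate $\gamma=\gamma_\ell$, $z=z_\ell$, $\chi=\chi_{\ell+1}$ and $d=1-z^{3/2}$. Since $\gamma_{\ell+1}/\gamma_\ell=1-O(\gamma^3)$, equations (B.1), (B.2) and (C.1) give
$$z_{\ell+1}=z+\gamma(d-\chi)+O(\gamma^3),\qquad-\log\kappa'(c_\ell)=\tfrac32\gamma\sqrt z+\tfrac98\gamma^2z+O(\gamma^3).\tag{C.2}$$

**Step 2: two potentials.** Write $w=z-1$. For an absolute constant $M$ chosen below, define
$$p_\pm(z)=\frac w2-\frac{w^2}8+\frac{7w^3}{144}\pm Mw^4,\qquad G_\ell^\pm(z)=p_\pm(z)+\frac{67}{72}\gamma_\ell z,$$
$$\Xi_\ell^\pm=-\log\kappa'(c_\ell)+G_{\ell+1}^\pm(z_{\ell+1})-G_\ell^\pm(z_\ell).$$
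By (C.2) and Taylor's theorem for the polynomial $p_\pm$,
$$\Xi^\pm_\ell=\tfrac32\gamma\sqrt z+\tfrac98\gamma^2z+\gamma\big(p_\pm'+\tfrac{67}{72}\gamma\big)(d-\chi)+\tfrac12\gamma^2p_\pm''\,(d-\chi)^2+O(\gamma^3).$$

Let $\mathbb E_\ell$ denote expectation given $\chi_1,\dots,\chi_\ell$. Because $\Xi_\ell^\pm=O(\gamma)$, the quantity $-\log\mathbb E_\ell e^{-\Xi_\ell^\pm}$ equals the conditional mean minus half the conditional variance, up to $O(\gamma^3)$. That is,
$$-\log\mathbb E_\ell e^{-\Xi_\ell^\pm}=\gamma E_1^\pm(z)+\gamma^2E_2^\pm(z)+O(\gamma^3),$$
where
$$E_1^\pm=\tfrac32\sqrt z+p_\pm'd,\qquad E_2^\pm=\tfrac98z+\tfrac{67}{72}d+\tfrac12p_\pm''(1+d^2)-\tfrac12(p_\pm')^2 .$$

**Step 3: the first-order term.** On $[0,3]$,
$$q(z):=\frac{3}{2(1+\sqrt z+z)}=\frac12-\frac w4+\frac{7w^2}{48}+O(|w|^3).$$
So we can fix $M$ such that $\pm(p_\pm'-q)w\ge w^4$ on $[0,3]$. We also have
$$qd=\tfrac32(1-\sqrt z),\qquad d=-w\,\frac{1+\sqrt z+z}{1+\sqrt z},$$
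and the last fraction is at least one. Hence
$$\pm\big(E_1^\pm-\tfrac32\big)=\pm(p'_\pm-q)d\le-w^4 .$$

**Step 4: the second-order term.** At $z=1$, the first three derivatives of $p_\pm$ are $\frac12,-\frac14,\frac7{24}$. Therefore
$$E_2^\pm(1)=\tfrac98-\tfrac18-\tfrac18=\tfrac78,\qquad(E_2^\pm)'(1)=\tfrac98-\tfrac{67}{48}+\tfrac7{48}+\tfrac18=0 .$$
The function $E_2^\pm$ is bounded on $[0,3]$ and smooth near one, so $|E_2^\pm-\frac78|=O(w^2)$.

**Step 5: iteration.** Steps 3 and 4 give
$$\pm\Big(-\log\mathbb E_\ell e^{-\Xi_\ell^\pm}-\tfrac32\gamma-\tfrac78\gamma^2\Big)\le-\gamma w^4+O(\gamma^2w^2+\gamma^3)\le O(\gamma^3),\tag{C.3}$$
where the last step maximizes over $w^2$. This bound is uniform in the state.

The potentials are bounded and telescope, so $\exp(-\sum_{\ell=s}^{L-1}\Xi_\ell^\pm)$ is within constant factors of $\Pi_s$. Apply (C.3) successively for $\ell=L-1,\dots,s$. The sign $+$ gives a lower bound and the sign $-$ gives an upper bound:
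$$-\log\mathbb E\,\Pi_s=\sum_{\ell=s}^{L-1}\big(\tfrac32\gamma_\ell+\tfrac78\gamma_\ell^2\big)+O\Big(1+\sum_{\ell=s}^{L-1}\gamma_\ell^3\Big).$$
Comparing with integrals, the first sum is $\Phi(s)+O(1)$ and the error is $O(\log Q)$. ∎

# D Spectrum of the Kernel (Theorem 5)

**Part (a).** By Lemma B.1, the entrywise power $c_L^k$ has unit diagonal and off-diagonal entries in $[0,e^{-k/Q^2}]$. For $k\ge2LQ^2$, its off-diagonal row sums are at most $2^Le^{-2L}\le\frac12$, so $c_L^k\succeq I/2$. By Lemma B.2(a),
$$H\succeq\frac{\kappa'(c_L)}{2\pi}\succeq\frac1{4\pi}\sum_{k\text{ odd},\ k\ge2LQ^2}b_k\,I=\Omega(Q^{-3/2})\,I\succeq Q^{-2}I .$$

**Part (b).** Let $j\in S\cap[s]$. Fix all mismatch indicators except $\xi_j$, and use superscripts $0$ and $1$ for its two values. Then $\lambda_S\le\frac12\mathbb E|H^0-H^1|$.

For $\ell\ge j$, put
$$\Delta_\ell=Q_\ell(c_\ell^0-c_\ell^1),\qquad\alpha_\ell=\prod_{i=j}^{\ell-1}\kappa'(c_i^0).$$
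We have $\Delta_j=1$. Since $\kappa$ is increasing and convex,
$$0\le\Delta_{\ell+1}=K_\ell^0-K_\ell^1\le\kappa'(c_\ell^0)\Delta_\ell .$$
Hence $\Delta_\ell\le\alpha_\ell$.

Next we bound the change in $\kappa'$. Lemma B.1 gives $\theta_\ell^1\ge1/Q_\ell$. Using $\sin t\ge2t/\pi$ on $[0,\pi/2]$,
$$c_\ell^0-c_\ell^1\ge\frac{(\theta_\ell^1)^2-(\theta_\ell^0)^2}\pi\ge\frac{\theta_\ell^1-\theta_\ell^0}{\pi Q_\ell}.$$
Thus $0\le\kappa'(c_\ell^0)-\kappa'(c_\ell^1)\le\Delta_\ell$.

By (2.2), $H=\frac{\varepsilon^2}2N_L$, where
$$N_0=0,\qquad N_\ell=\kappa'(c_\ell)(N_{\ell-1}+K_{\ell-1}).\tag{D.1}$$
Here $N_{\ell-1}+K_{\ell-1}\le Q^2$. The differences $\Gamma_\ell=N_\ell^0-N_\ell^1$ satisfy $\Gamma_{j-1}=0$. Using $\kappa'\ge\frac12$, they also satisfy
$$0\le\Gamma_\ell\le\kappa'(c_\ell^0)(\Gamma_{\ell-1}+\Delta_\ell)+Q^2\Delta_\ell\le\kappa'(c_\ell^0)\big(\Gamma_{\ell-1}+3Q^2\alpha_\ell\big).$$
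Dividing by $\alpha_{\ell+1}$ and summing gives $\Gamma_L\le3Q^3\Pi_j^0$. Finally, $\mathbb E\,\Pi_j^0\le2\,\mathbb E\,\Pi_j\le2\,\mathbb E\,\Pi_s$.

**Part (c).** Apply Lemma B.2(b) to each factor of $\Pi_s$ indexed by $S$. Together with Lemma B.2(a), this gives
$$H\succeq\frac1{2\pi}(6\pi Q)^{-|S|}\Big(\prod_{\ell\in S}\chi_\ell\Big)\Pi_s .$$
Compare the Fourier coefficients of $\prod_{\ell\in S}\chi_\ell$ on the two sides. ∎

# E Finite Width (Theorem 1)

Convergence to the kernel is known [11, 12], with a polynomial rate at one input scale [3]. We prove the uniform version that we need.

**Lemma E.1.** *Let $R\ge1$, $\omega\in(0,1)$ and $m\ge(LR/\omega)^C$. With probability at least $1-e^{-L}$, for all $\sigma,\sigma'\in\Omega$:*

*(a) At $W_0$, we have $|\langle h_L(\sigma),h_L(\sigma')\rangle-\varepsilon^2K_L(\sigma,\sigma')|\le\omega$.*

*(b) For all $W,W'\in\mathcal B_R$, we have $|\frac1m\langle\nabla y_W(\sigma),\nabla y_{W'}(\sigma')\rangle-H(\sigma,\sigma')|\le\omega$.*

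*(c) $|y_{W_0}(\sigma)|\le L^2$.*

*Proof.* Fix a pair of sequences, and mark objects belonging to $\sigma'$ with a prime. Every failure probability below is $e^{-\Omega(L^2)}$, so a union bound over the $4^L$ pairs suffices.

**Step 1: tangent states.** At $W_0$, define the linear map
$$J_\ell V=\sum_{j=1}^\ell(D_\ell W_0\cdots D_{j+1}W_0)D_jVh_{j-1}.$$
Then $\langle\nabla y_{W_0},V\rangle=BJ_LV$. By Fact A.1(i), $J_\ell$ has norm $O(L^5)$ from the Frobenius norm to the Euclidean norm.

Let $V$ be an independent copy of $W_0$, and put $\dot h_\ell=J_\ell V$ and $\dot h_{-1}=0$. Apply Hanson–Wright once in $V$ and once in $B$. The traces of $J_L^\top J_L'$ and $J_LJ_L'^\top$ agree, so
$$\tfrac1m\langle\nabla y_{W_0}(\sigma),\nabla y_{W_0}(\sigma')\rangle=\tfrac12\langle\dot h_L,\dot h_L'\rangle\pm O(L^{10}m^{-1/4}).\tag{E.1}$$

**Step 2: reduction to $O(L)$ dimensions.** Set
$$G=[W_0,A,V],\qquad p_\ell=(h_{\ell-1},x_\ell,0),\qquad q_\ell=(\dot h_{\ell-1},0,h_{\ell-1}).$$
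Let $D(p)$ be the diagonal indicator matrix of $Gp\ge0$. Then $h_\ell=D(p_\ell)Gp_\ell$ and $\dot h_\ell=D(p_\ell)Gq_\ell$.

As in [1], apply Gram–Schmidt to $p_\ell,p'_\ell,q_\ell,q'_\ell$ in order of time, inserting a new orthogonal direction whenever a vector is dependent on earlier ones. This gives a matrix $U$ with $4(L+1)$ orthonormal columns. Each column is determined by the images under $G$ of the earlier columns. Hence the rows of $\sqrt{m/2}\,GU$ are independent copies of a standard Gaussian vector $g$.

Identify the range of $U$ with $\mathbb R^{4(L+1)}$, and define
$$T(p,p')=2\,\mathbb E\big[\mathbf 1\{g\cdot p\ge0,\ g\cdot p'\ge0\}\,gg^\top\big].$$
We claim that, simultaneously for all $p,p',v,v'$ in this range,
$$\langle D(p)Gv,D(p')Gv'\rangle=v^\top T(p,p')v'\pm\nu\|v\|_2\|v'\|_2,\qquad\nu=O(Lm^{-1/4}).\tag{E.2}$$

Indeed, the sets $\{g\cdot p\ge0,\ g\cdot p'\ge0,\ \pm g_ig_j>t\}$ have shatter coefficient $m^{O(L)}$. By the Vapnik–Chervonenkis inequality, their empirical frequencies all have error at most $m^{-3/8}$. Integrate over $0\le t\le m^{1/8}$. Larger $t$ contribute $e^{-\Omega(m^{1/8})}$ to the expectation, and nothing to the empirical mean except with probability $e^{-\Omega(m^{1/8})}$. So each entry of $T$ is estimated to within $O(m^{-1/4})$, which proves (E.2).

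Let $p,p'$ be nonzero with cosine $c$. By symmetry, $T(p,p)=I$ and $0\preceq T(p,p')\preceq I$. The arc-cosine formulas [13] give $p^\top T(p,p')p'=\|p\|_2\|p'\|_2\kappa(c)$. They also show that $T(p,p')$ acts as $\kappa'(c)I$ on the orthogonal complement of $p,p'$.

**Step 3: forward states.** By (E.2),
$$\|h_\ell\|_2^2=(1\pm\nu)\|p_\ell\|_2^2,\qquad\|\dot h_\ell\|_2^2=(1\pm\nu)\|q_\ell\|_2^2.$$
By induction, $\|p_\ell\|_2^2=\varepsilon^2Q_\ell(1\pm O(L\nu))$ and $\|q_\ell\|_2^2=O(L^2)$. Let $\tilde c_\ell$ be the cosine between $p_\ell$ and $p'_\ell$. Then
$$\langle h_\ell,h'_\ell\rangle=\varepsilon^2Q_\ell\big(\kappa(\tilde c_\ell)\pm O(L\nu)\big),$$
so $\tilde c_\ell$ obeys (2.1) with error $O(L\nu)$ per step. Since $\kappa$ is 1-Lipschitz and $\varepsilon^2Q_\ell\le L+1$,
$$|\tilde c_\ell-c_\ell|=O(L^2\nu),\qquad\langle h_\ell,h'_\ell\rangle=\varepsilon^2K_\ell\pm O(L^3\nu).$$
This proves (a). Part (c) follows from $\|h_L\|_2^2\le L+2$ and the Gaussian tail of $Bh_L$.

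**Step 4: tangent correlations.** The span of $p_\ell,p'_\ell$ does not depend on $V$, and its vectors have zero third block. So, given $W_0$ and $A$, the coordinates of $q_\ell$ and $q'_\ell$ in an orthonormal basis of this span are centered Gaussians of variance $O(L^{10}/m)$. Except with probability $e^{-\Omega(\sqrt m)}$, they are all at most $L^5m^{-1/4}$.

Now use (E.2), Step 3, and the fact that $\kappa'$ is Hölder continuous with exponent $\frac12$:
$$\langle\dot h_\ell,\dot h'_\ell\rangle=\kappa'(c_\ell)\big(\langle\dot h_{\ell-1},\dot h'_{\ell-1}\rangle+\varepsilon^2K_{\ell-1}\big)\pm\mathsf{poly}(L)\,m^{-1/8}.$$
This is the recursion (D.1) for $\varepsilon^2N_\ell$, and the errors only add because $\kappa'\le1$. With (E.1), this proves (b) at $W=W'=W_0$ with error $\omega/2$. Fact A.1(ii) extends it to $\mathcal B_R$. ∎

We will also use the identity
$$y_{W'}(\sigma)-y_W(\sigma)=\int_0^1\langle\nabla y_{W+t(W'-W)}(\sigma),\,W'-W\rangle\,dt.\tag{E.3}$$
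It holds because $y$ is continuous and, by induction on $\ell$, the segment splits into finitely many intervals inside which every $D_\ell$ is constant.

**Proof of Theorem 1.** Let $g=y_W-y_{W_0}$. By (E.3), $g(\sigma)=\langle\varphi_\sigma,\sqrt m(W-W_0)\rangle$, where $\varphi_\sigma$ is the average of $\nabla y(\sigma)/\sqrt m$ along the segment. Lemma E.1(b) gives $\langle\varphi_\sigma,\varphi_{\sigma'}\rangle=H(\sigma,\sigma')\pm\omega$. For every $u$ in the range of $P_s$ with $\|u\|=1$,
$$\langle u,g\rangle^2\le R^2\,\|\mathbb E[u(\sigma)\varphi_\sigma]\|_F^2\le R^2\Big(\sum_S\lambda_S\hat u(S)^2+\omega\Big)\le R^2(\lambda_s^*+\omega).$$
Take the supremum over $u$, and apply Theorems 4 and 5(b). ∎

# F Sample Complexity of GD and SGD (Theorems 2 and 3)

Let $\|g\|_H^2=\sum_S\hat g(S)^2/\lambda_S$ be the norm with reproducing kernel $H$, and let $H_X$ be the restriction of $H$ to $X\times X$. For $v\in\mathbb R^X$, define the interpolant
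$$\mathcal Iv=H(\cdot,X)H_X^{-1}v.$$
Applied to functions through their restrictions to $X$, the map $\mathcal I$ is the $\|\cdot\|_H$-orthogonal projection onto the span of $\{H(\cdot,\sigma):\sigma\in X\}$. By Theorem 5(a),
$$\|\mathcal Iv\|_H\le Q\|v\|_2,\qquad\|\mathcal Iv\|_\infty\le Q^2\|v\|_2.\tag{F.1}$$

Throughout this appendix we apply Lemma E.1 with $R=4n^2Q^6$ and $\omega=(nQ)^{-12}$. We write $y_t=y_{W_t}$.

**Lemma F.1.** *With probability $1-O(1/L)$, for all $t\ge0$,*
$$\|r_t\|_2\le2\sqrt n\,Q^3e^{-t/(2n^3Q^8)},\qquad y_t=y_0+\mathcal I(r_t-r_0-e_t)+e_t,$$
*where $e_t:\Omega\to\mathbb R$ satisfies $\|e_t\|_\infty\le n^{-1}Q^{-6}$.*

*Proof.* Fix an initialization satisfying Lemma E.1, so that $\|r_0\|_2\le2\sqrt n\,Q^2$. Put $\mu=Q^{-2}$, and let $\tau$ be the first time at which $W_t\notin\mathcal B_R$. If $t+1<\tau$, then (E.3) and Lemma E.1(b) give
$$\big\|y_{t+1}-y_t+\eta H(\cdot,X)\tilde r_t\big\|_\infty\le\eta\omega\|\tilde r_t\|_1.\tag{F.2}$$

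Given the past, we have $\mathbb E\tilde r_t=r_t$, $\mathbb E\|\tilde r_t\|_2^2\le n\|r_t\|_2^2$ and $\|\tilde r_t\|_1\le n\|r_t\|_2$. Also $\mu I\preceq H_X\preceq\frac12nL^2I$. Hence
$$\mathbb E\|r_t-\eta H_X\tilde r_t\|_2^2\le\big(1-2\eta\mu+\tfrac14\eta^2n^3L^4\big)\|r_t\|_2^2\le\big(1-\tfrac34\eta\mu\big)^2\|r_t\|_2^2 .$$
Restricted to $X$, the error in (F.2) has Euclidean norm at most $\eta\omega n^{3/2}\|r_t\|_2\le\frac14\eta\mu\|r_t\|_2$. It follows that
$$(1-\eta\mu/2)^{-t}\,\|r_t\|_2\,\mathbf 1\{t<\tau\}$$
is a supermartingale. By Ville's inequality, with probability at least $1-1/Q$,
$$\|r_t\|_2\le Q(1-\eta\mu/2)^t\|r_0\|_2\qquad\text{for all }t<\tau.$$
On this event,
$$\Lambda:=\eta\sum_{t<\tau}\|\tilde r_t\|_1\le\frac{2nQ\|r_0\|_2}\mu\le4n^{3/2}Q^5 .$$

Gradients in $\mathcal B_R$ have norm at most $L\sqrt m$. So the path up to time $\tau$ has length at most $L\Lambda/\sqrt m\le R/\sqrt m$, which forces $\tau=\infty$. This proves the bound on $r_t$.

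Summing (F.2) gives $y_t=y_0+g_t+e_t$, with $g_t$ in the range of $\mathcal I$ and $\|e_t\|_\infty\le\omega\Lambda\le n^{-1}Q^{-6}$. On $X$ we have $g_t=r_t-r_0-e_t$, which identifies $g_t$. ∎

**Proof of Theorem 2.** Part (a) follows from Lemma F.1.

For (b), we may assume $P_sf\ne0$. Put $u=P_sf/\|P_sf\|$. For $C$ large, Theorems 4 and 5(b) give $n\lambda_s^*\le Q^{-12}$.

By (F.1), the function $g_t=\mathcal I(r_t-r_0-e_t)$ has $\|g_t\|_H\le5\sqrt n\,Q^4$. By Cauchy–Schwarz,
$$|\langle u,g_t\rangle|\le\sqrt{\lambda_s^*}\,\|g_t\|_H\le5Q^{-2}.$$

Given $W_0$ and $A$, the variable $\langle u,y_0\rangle=B\,\mathbb E[uh_L]$ is a centered Gaussian. The event in Lemma E.1(a) depends only on $W_0$ and $A$. On that event, Lemma B.2(c) bounds the variance by $12\pi^2\lambda_s^*+\omega=O(Q^{-12})$. So $|\langle u,y_0\rangle|\le Q^{-2}$ with probability $1-O(1/L)$.

Since $Y\ge1$, for all $t$ we get
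$$\|F_t-f\|\ge\langle u,f-F_t\rangle\ge\|P_sf\|-7Q^{-2}\ge\|P_sf\|-1/L.\qquad∎$$

**Proof of Theorem 3.** By Lemma F.1,
$$F_t-f=(\mathcal If-f)+\frac{y_0-\mathcal Iy_0}Y+\frac{\mathcal I(r_t-e_t)+e_t}Y.\tag{F.3}$$
We bound the three terms in turn.

*The target.* Put $\varphi(\sigma)=(\sqrt{\lambda_S}\,\sigma_S)_S$, $\Sigma=\operatorname{diag}(\lambda_S)$ and $\alpha=32L^3/n$. For a uniform $\sigma$, the matrix
$$(\Sigma+\alpha I)^{-1/2}\big(\varphi(\sigma)\varphi(\sigma)^\top+\alpha I\big)(\Sigma+\alpha I)^{-1/2}$$
has mean $I$ and norm at most $1+L^2/\alpha\le n/(16L)$. By matrix Chernoff, its average over the $n$ draws is at least $I/2$, except with probability $2^Le^{-2L}$.

On that event, every $g$ vanishing on $X$ satisfies $\alpha\|g\|_H^2\ge\frac12(\|g\|^2+\alpha\|g\|_H^2)$, that is, $\|g\|^2\le\alpha\|g\|_H^2$. Take $g=f-\mathcal If$, which has $\|g\|_H\le\|f\|_H$. Theorems 5(c) and 4 give
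$$\|f-\mathcal If\|^2\le\frac{32L^3}n\cdot\frac{2\pi(6\pi Q)^k}{\mathbb E\,\Pi_s}\le L^{-2}.$$

*The initial output.* Fix $\sigma$, and define $v\in\mathbb R^\Omega$ by $v=\delta_\sigma-H_X^{-1}H(X,\sigma)$, where the second vector is supported on $X$. Then $(y_0-\mathcal Iy_0)(\sigma)=\sum_{\sigma'}v(\sigma')y_0(\sigma')$, and
$$v^\top Hv=H(\sigma,\sigma)-H(\sigma,X)H_X^{-1}H(X,\sigma)\le L^2 .$$
By (F.1), $\|v\|_1\le1+\sqrt n\,Q^2$. Lemmas E.1(a) and B.2(c) therefore give
$$\mathbb E_B\big[(y_0-\mathcal Iy_0)(\sigma)^2\big]\le12\pi^2L^2+\omega\|v\|_1^2=O(L^2).$$
Average over $\sigma$ and apply Markov's inequality. With probability $1-O(1/L)$ we have $\|y_0-\mathcal Iy_0\|^2\le L^3$, so the second term of (F.3) has norm at most $L^{-1/2}$.

*The optimization error.* For $t\ge(nQ)^C$, Lemma F.1 gives $\|r_t\|_2\le Q^{-6}$. By (F.1), the third term of (F.3) is then at most $3Q^{-4}$ everywhere.

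The three bounds sum to at most $2/\sqrt L$. ∎
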